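# Unit Canonical Correlations and the Consistency of Quasi Maximum Likelihood Impulse Responses in Singular Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In approximate dynamic factor models the $r$ static factors are often driven by $q<r$ shocks. We show that the Gaussian quasi maximum likelihood estimator (QMLE) of the impulse responses can then be inconsistent in a correctly specified, identified and strictly minimum-phase model, and we determine when this happens.

The setting is a stationary Gaussian panel with $N$ and $T$ of the same order, known $r$ and $q$, and rational factor dynamics without zeros on the unit circle. The likelihood is maximized globally, with bounds on the poles, the spectrum and the idiosyncratic variances, but not on autoregressive coefficients.

Let $\kappa$ be the number of unit canonical correlations between the past and the future of the factors. For a state space model of order $n$ containing the truth, the QMLE is consistent if and only if $\kappa=n$. For a singular VAR($p$) containing the truth, it is consistent if and only if $\kappa=(r-q)p$. For a generic system whose order exceeds $r-q$ and is not a multiple of it, the VAR based QMLE is inconsistent at every fixed lag length. In a symmetric example with the correct order, the probability of failure tends to one half.

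Penalizing $\kappa$ restores $\sqrt T$ consistency. Penalizing the order in addition gives a consistent order estimate.

*Keywords:* approximate DFMs, tall transfer functions, quasi maximum likelihood, canonical correlations, order estimation

## 1. Introduction

Approximate dynamic factor models (aDFMs) describe a panel of $N$ series, observed at $T$ dates, by

$$y_t=\Lambda F_t+\xi_t,\qquad F_t=b(L)u_t. \tag{1}$$

Here $F_t\in\mathbb R^r$ contains the static factors, $u_t\in\mathbb R^q$ is white noise with unit variance, $\xi_t$ is idiosyncratic and $L$ is the lag operator. The transfer function is rational,

$$b(z)=D+zC(I-zA)^{-1}B, \tag{2}$$

and the smallest possible dimension of $A$ is its order. Structural analysis is based on the impulse responses $\Lambda b(z)$. These are identified, up to a rotation of the shocks, by requiring $b$ to be minimum-phase.

For $q<r$ the factor process is singular. Anderson and Deistler (2008) show that a tall $b$ generically has no zeros, so that $F_t$ follows a finite autoregression. Forni et al. (2025) prove consistency of autoregressions fitted to estimated common components. Bauer (n.d.) argues that zeros should not be ruled out, and shows consistency of canonical variate analysis (CVA) under assumptions that admit zeros outside the unit circle. He also notes that a zero-free system of order $n$ has $n$ unit canonical correlations between past and future (see also Breitung and Pigorsch, 2013). Since zeros lower this number, he leaves the choice of $n$ open.

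The usual benchmark for such regression methods is the Gaussian likelihood. For square systems the QMLE of the transfer function is consistent even if the order is too large (Hannan and Deistler, 1988, Chapter 4), and at the correct order CVA is asymptotically equivalent to it (Bauer, 2005). The difficulties found by Pötscher (1991) involve zeros on the unit circle. For large panels, Doz, Giannone and Reichlin (2012) and Bai and Li (2016) establish consistency of likelihood based estimates of factors and loadings. We know of no corresponding theorem for impulse responses in the singular model sets studied below.

The main contribution of this paper is to show that such a theorem fails in general, and to give the necessary and sufficient condition under which it holds. We do so for stationary Gaussian panels with $N$ and $T$ of the same order, without zeros on the unit circle, and for global maximization over the parameter sets of section 2. The QMLE of the spectral density of the common component is always consistent. The impulse responses are consistent exactly when the true process has as many unit canonical correlations as the fitted model allows.

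Two facts explain this. First, the likelihood almost surely uses all the unit canonical correlations available to it, at every optimum satisfying a mild regularity condition. Second, each superfluous one inserts an all-pass factor into the Wold representation, either in forward or in backward time. The Gaussian likelihood treats the two directions alike. Imposing the minimum-phase property does not help, because arbitrarily small perturbations make a tall non-minimum-phase system zero-free.

We use minimal polynomial bases (Forney, 1975) and backward realizations (Lindquist and Picci, 2015). For non-singular processes, unit canonical correlations were studied by Hannan and Poskitt (1988). A related sensitivity of tall moving averages to an overstated order is known in blind channel identification (Liavas, Regalia and Delmas, 1999).

Section 2 describes the model sets. Section 3 determines when the Wold factorization of a singular spectrum is stable. Section 4 contains the main result, section 5 quantifies the failure by reversing time, and section 6 gives the remedy. Section 7 concludes. The theorems are proved in the appendix.

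## 2. Model set

The integers $1\le q<r$ are known. A *density* is a real rational $r\times r$ spectral density $f(z)=\sum_k\gamma(k)z^k$ that has rank $q$ at every point of the unit circle. A *factor* of $f$ is a real rational $r\times q$ function $b$ without poles in $|z|\le1$ such that $f=bb^*$ on the circle.

A *Wold factor* is a factor of rank $q$ throughout $|z|\le1$. It exists, is unique up to a constant orthogonal matrix on the right, and has a stable rational left inverse. Its order $n(f)$ equals the rank of the Hankel matrix of the covariances. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms on the circle.

Fix $0<\rho<1$. We consider two sets of densities. In both, the Wold factor $b$ has no poles in $|z|<1/\rho$.

- $\mathcal S_n$ (state space models): $n(f)\le n$. Here we put $\bar\kappa=n$ and $\bar n=n$.
- $\mathcal A_p$ (singular autoregressions): $\alpha(z)b(z)=b(0)$ for a matrix polynomial $\alpha$ of degree at most $p$ with $\alpha(0)=I_r$. Here we put $\bar\kappa=(r-q)p$ and $\bar n=rp$.

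Let $\mathcal F$ be either set, so that $\mathcal F\subset\mathcal S_{\bar n}$. For $M>1$, let $\mathcal F(M)$ contain those $f\in\mathcal F$ whose non-zero eigenvalues lie in $[1/M,M]$ on the whole circle. The *parameter set* consists of all $\theta=(\Lambda,\Sigma,f)$ with

$$\Sigma=\operatorname{diag}(\sigma_i^2),\quad \sigma_i^2\in[1/M,M],\qquad \Lambda'\Sigma^{-1}\Lambda=NI_r,\qquad f\in\mathcal F(M). \tag{3}$$

**Assumption 1.** *The factor process is stationary and Gaussian with mean zero and $\mathbb EF_tF_t'>0$. Its density $f_\circ$ does not depend on $N$ and lies in $\mathcal F(M')$ for some $M'<M$.*

**Assumption 2.** *The process $\xi_t$ is stationary and Gaussian with mean zero, and independent of the factors. Its spectral density lies between $M^{-1}I_N$ and $MI_N$. The rows of the true loading matrix $\Lambda_\circ$ are uniformly bounded. With $\Sigma_\circ=\operatorname{diag}(\mathbb E\xi_{i,t}^2)$ we have $\Lambda_\circ'\Sigma_\circ^{-1}\Lambda_\circ=NI_r$.*

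**Assumption 3.** *$N,T\to\infty$ with $N/T$ bounded away from zero and infinity.*

The idiosyncratic terms may be correlated over time and across series. If they are not, the likelihood below is the exact one.

## 3. Tall transfer functions and unit canonical correlations

We need the following facts from Forney (1975). Every space of rational vectors has a *minimal basis*: a polynomial basis which has full rank at every $z\in\mathbb C$ and whose leading coefficient vectors are independent. Its ordered degrees do not exceed those of any other polynomial basis. Every polynomial vector in the space is a polynomial combination of the basis, without cancellation of leading terms. The degree sums for a space and for its annihilator agree.

Let $\Phi(z)$ be a minimal basis of the column space of $f$. Let the $r-q$ rows of $K(z)$, of degrees $\nu_i$, be a minimal basis of its left kernel. Define

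$$\kappa(f)=\nu_1+\dots+\nu_{r-q}.$$

The exact linear identities of the process are generated by $K(L)F_t=0$. For $m\ge\max\nu_i$ there are $\sum_i(m-\nu_i)$ independent ones among $m$ consecutive observations, which therefore span a space of dimension $mq+\kappa$. The spans of $F_{t-m},\dots,F_{t-1}$ and of $F_t,\dots,F_{t+m-1}$ thus intersect in dimension

$$2(mq+\kappa)-(2mq+\kappa)=\kappa.$$

Hence $\kappa(f)$ is the number of unit canonical correlations between past and future. The difference $n(f)-\kappa(f)$ counts the zeros of the Wold factor, including those at infinity; compare Lemma 1 of Bauer (n.d.). Lemma 2 below shows that $\kappa\le\bar\kappa$ on $\mathcal F$.

The reversed process $(F_{-t})$ has density $f^{\leftarrow}(z)=f(1/z)$ and the same $\kappa$. We denote its Wold factor by $b^{\leftarrow}$.

The Wold factor is not a continuous function of the density. For instance, let

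$$b_\circ(z)=\begin{pmatrix}1\\ z\end{pmatrix},\qquad b_\varepsilon(z)=\begin{pmatrix}z\\ z^2+\varepsilon\end{pmatrix}.$$

For $\varepsilon\ne0$ the function $b_\varepsilon$ is zero-free and hence a Wold factor. Its density tends to that of $b_\circ$, but $b_\varepsilon\to zb_\circ$, so the shock is dated one period too early. Here $\kappa$ drops from two to one in the limit. The next theorem shows that such a drop accounts for every discontinuity.

Fix a density $f_\circ$ with Wold factor $b_\circ$, stable left inverse $a_\circ$ and kernel basis $K_\circ$. Put $\kappa_\circ=\kappa(f_\circ)$, and let $s_\circ>0$ be the minimum over the circle of the smallest singular value of $b_\circ$.

For a nearby density $f$ with Wold factor $b$, let $j(f)$ be the number of zeros of $\det(a_\circ b)$ in $|z|<1$. Define $j^{\leftarrow}(f)$ in the same way from the two reversed densities. Finally, $[\psi]_-$ denotes the part of a Fourier series with negative powers of $z$.

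**Theorem 1.** *Let $f$ be a density for which $\delta=\|f-f_\circ\|_\infty$ is sufficiently small. Then, with constants not depending on $f$:*

*(I) $\kappa(f)=\kappa_\circ+j(f)+j^{\leftarrow}(f)$.*

*(II) If $j(f)>0$, then $\|b-b_\circ U\|_\infty\ge2s_\circ-O(\delta)$ for every orthogonal $U$.*

*(III) If $j(f)=0$, then $\|b-b_\circ U\|_2=O(\delta)$ for some orthogonal $U$, and*

$$\big\|[K_\circ fa_\circ^*]_-\big\|_2\le O(\delta)\,\|K_\circ fa_\circ^*\|_\infty. \tag{4}$$

Inequality (4) says that a fit with the right Wold factor cannot, to first order, make the true identities correlate with future shocks.

Within $\mathcal S_{\bar n}$ the choice of norm is immaterial. The difference $b-b_\circ U$ is a polynomial of degree at most $2\bar n$, divided by a scalar polynomial that equals one at zero and is bounded above and below on the circle. Its two norms are therefore equivalent to each other, and to the largest error in the first $2\bar n+1$ impulse responses.

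## 4. Quasi maximum likelihood estimation

Let $\mathcal T(h)$ be the block Toeplitz matrix with $T$ block rows and symbol $h$. With $Y=[y_1,\dots,y_T]$ and $y=\operatorname{vec}Y$, the Gaussian criterion is

$$Q(\theta)=\log\det\Gamma_\theta+y'\Gamma_\theta^{-1}y,\qquad \Gamma_\theta=\mathcal T(\Lambda f\Lambda'+\Sigma).$$

A *QMLE* is any measurable $\hat\theta=(\hat\Lambda,\hat\Sigma,\hat f)$ in (3) with $Q(\hat\theta)\le\inf Q+1$. The tolerance is included because $\mathcal A_p(M)$ need not be closed. For $\mathcal S_n$ the parameter set is compact and exact minimizers exist.

Let $\hat b$ be the Wold factor of $\hat f$. We measure the error in the impulse responses of the panel by

$$e=N^{-1/2}\min_{U'U=I_q}\big\|\Sigma_\circ^{-1/2}(\hat\Lambda\hat b-\Lambda_\circ b_\circ U)\big\|_\infty .$$

**Theorem 2.** *Under Assumptions 1–3, every QMLE has the following properties.*

*(I) $N^{-1}\|\hat\Lambda\hat f\hat\Lambda'-\Lambda_\circ f_\circ\Lambda_\circ'\|_\infty=O_P(T^{-1/2})$, and $e\cdot\mathbb I(e\le s_\circ)=O_P(T^{-1/2})$.*

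*(II) If $\kappa_\circ=\bar\kappa$, then $e=O_P(T^{-1/2})$.*

*(III) If $\kappa_\circ<\bar\kappa$, then $\liminf\mathbb P(e>s_\circ)>0$.*

In a state space model, a single superfluous state therefore destroys consistency. So does a single zero at the correct order, however far outside the unit circle it lies. For autoregressions the failure can be generic.

**Corollary 1.** *Let $n_\circ>r-q$ not be a multiple of $r-q$. Outside a proper algebraic subset, the stable systems (2) with state dimension $n_\circ$ have the following property. If such a system generates Gaussian factors, satisfies the bounds given by $\rho$ and $M$ strictly, and Assumptions 2 and 3 hold, then the QMLE of the impulse responses over $\mathcal A_p$ is inconsistent for every fixed $p$.*

**Remark 1.** The set $\mathcal A_p(M)$ bounds the spectrum and the poles, not the coefficients of $\alpha$. If these are confined to a fixed bounded set, limits of Wold factors still satisfy $\alpha b=b(0)$ and are zero-free. The mechanism behind (III) is then excluded, at the price of knowing such a bound. In state space form, the perturbations used in the proof have bounded system matrices.

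## 5. Reversing time

Theorem 2 does not say how large the probability of failure is. This can be read from a finite sample property of the likelihood, which needs no distributional assumption.

Call $\theta$ *regular* if $f\in\mathcal F(M')$ for some $M'<M$, $\gamma(0)>0$, and $\Lambda$ keeps rank $r$ after deletion of any $2r$ rows. Local minimizers are understood with respect to $\|\cdot\|_\infty$ on $f$.

Reversing the sample and replacing $f$ by $f^{\leftarrow}$ leaves $Q$ and the parameter set unchanged (Lemma 2). Thus $(\hat\Lambda,\hat\Sigma,\hat f^{\leftarrow})$ is a QMLE for the reversed panel. Let $e^{\leftarrow}$ be its error.

**Theorem 3.** *(I) There is $T_\circ$, depending only on $r$ and $\bar n$, such that for $T\ge T_\circ$, every $N$ and Lebesgue almost every $Y$, each regular local minimizer of $Q$ has $\kappa(f)=\bar\kappa$.*

*(II) Let Assumptions 1–3 hold with $\mathcal F=\mathcal S_n$ and $\kappa_\circ<n$, and let $\hat\theta$ minimize $Q$ exactly. Then*

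$$\liminf\big\{\mathbb P(e>s_\circ)+\mathbb P(e^{\leftarrow}>s_\circ)\big\}\ge1.$$

*If $\kappa_\circ=n-1$, the sum converges to one.*

**Example 1.** Let $N$ be even and $v_t=u_t-u_{t-1}/2$. Put $y_{i,t}=\sqrt2\,v_t+\xi_{i,t}$ in the first half of the panel and $y_{i,t}=\sqrt2\,v_{t-1}+\xi_{i,t}$ in the second. All $u_t$ and $\xi_{i,t}$ are independent standard normal. Then

$$b_\circ(z)=(1-z/2)(1,z)',\qquad n(f_\circ)=2,\qquad\kappa_\circ=1.$$

Fit $\mathcal S_2$ with $M>9/2$ by exact maximum likelihood. Reversing time and exchanging the two halves preserves the law of the data and interchanges $e$ and $e^{\leftarrow}$. Break ties, if any, symmetrically under this operation. Theorem 3 then gives

$$\mathbb P(e>s_\circ)\to\tfrac12.$$

The likelihood and all integers are correctly specified in this example. Moreover, $b_\circ$ has the stable left inverse that Assumption 2 of Bauer (n.d.) requires for the consistency of CVA.

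## 6. Choice of the integers

By Theorem 1, a consistent spectral estimate with the right $\kappa$ has the right Wold factor. This suggests selecting $\kappa$.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $C_T\to\infty$ with $C_T/T\to0$. Let $\hat\theta$ minimize*

$$Q(\theta)+C_T\,\kappa(f)$$

*over (3) to within one. Then $\mathbb P(\kappa(\hat f)=\kappa_\circ)\to1$ and $e=O_P(T^{-1/2})$.*

*With the penalty $C_T\{\kappa(f)+n(f)\}$ the same holds, and in addition $\mathbb P(n(\hat f)=n(f_\circ))\to1$.*

The second criterion estimates both the order and the number of zeros, given an upper bound on the order. The choice $C_T=\log T$ is allowed, although $Q$ ignores all idiosyncratic correlation.

Penalizing the order alone is not enough. By the same proof, over $\mathcal S_n$ this selects $n(f_\circ)$ with probability tending to one. The estimate is then a QMLE at the true order, and Theorem 2(III) applies whenever $b_\circ$ has a zero.

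## 7. Conclusions

For the stationary Gaussian panels and parameter sets considered here, one integer decides whether the likelihood recovers the impulse responses: the number of unit canonical correlations of the factors. If the model allows more of them than the process has, the spectrum is still estimated consistently but the impulse responses are not. Estimating this integer restores the $\sqrt T$ rate.

Theorems 2 and 4 concern global optimization. They do not describe a local search started at a consistent estimate, and we give no algorithm for the penalized criterion. The limiting failure probability for a general system, other relative sizes of $N$ and $T$, and zeros or poles on the unit circle remain open.

## References

Anderson, B.D.O., Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE Journal of Control, Measurement, and System Integration* 1, 284–292.

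Bai, J., Li, K. (2016). Maximum likelihood estimation and inference for approximate factor models of high dimension. *Review of Economics and Statistics* 98, 298–309.

Bauer, D. (2005). Comparing the CCA subspace method to pseudo maximum likelihood methods in the case of no exogenous inputs. *Journal of Time Series Analysis* 26, 631–668.

Bauer, D. (n.d.). Using subspace algorithms for the estimation of linear state space models in the context of approximate dynamic factor models. Draft, Bielefeld University.

Breitung, J., Pigorsch, U. (2013). A canonical correlation approach for selecting the number of dynamic factors. *Oxford Bulletin of Economics and Statistics* 75, 23–36.

Doz, C., Giannone, D., Reichlin, L. (2012). A quasi-maximum likelihood approach for large, approximate dynamic factor models. *Review of Economics and Statistics* 94, 1014–1024.

Forney, G.D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control* 13, 493–520.

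Forni, M., Gambetti, L., Lippi, M., Sala, L. (2025). Common components structural VARs. *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2025.2495030.

Hannan, E.J., Deistler, M. (1988). *The Statistical Theory of Linear Systems*. Wiley.

Hannan, E.J., Poskitt, D.S. (1988). Unit canonical correlations between future and past. *Annals of Statistics* 16, 784–790.

Liavas, A.P., Regalia, P.A., Delmas, J.-P. (1999). Blind channel approximation: effective channel order determination. *IEEE Transactions on Signal Processing* 47, 3336–3344.

Lindquist, A., Picci, G. (2015). *Linear Stochastic Systems*. Springer.

Pötscher, B.M. (1991). Noninvertibility and pseudo-maximum likelihood estimation of misspecified ARMA models. *Econometric Theory* 7, 435–449.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Vaart, A.W., Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

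Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094.

## Appendix A. Preliminary Lemmas

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$, $T$ or the parameter, and $c$ is a positive constant of this kind. Between Hermitian matrices they refer to the semidefinite order. Matrices with $T$ columns are identified with their vectorizations.

Every factor of $f$ can be written as $b=\Phi w$. Since $\Phi$ has a polynomial left inverse, $w$ is analytic in the closed disc, and it is non-singular on the circle. Let $\zeta(b)$ be the number of zeros of $\det w$ in the open disc. The Wold factors are those with $\zeta(b)=0$.

**Lemma 1.** *If $b$ is a factor of $f$ and $\check b$ a factor of $f^{\leftarrow}$, then $\det(\check b'b)$ has no zeros on the circle and $\kappa(f)+\zeta(b)+\zeta(\check b)$ zeros in the open disc.*

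*Proof.* Let $\mu_i$ be the column degrees of $\Phi$, which sum to $\kappa(f)$, and put $z^\mu=\operatorname{diag}(z^{\mu_i})$. Then $\Phi(1/z)z^\mu$ is a minimal basis for $f^{\leftarrow}$. Writing $\check b=\Phi(1/z)z^\mu\check w$, we obtain on the circle

$$\check b'b=\check w'\,z^\mu\,(\Phi^*\Phi)\,w.$$

Since $\det\Phi^*\Phi>0$, the argument principle gives the result. ∎

**Lemma 2.** *(I) $\mathcal F$ is invariant under $f\mapsto f^{\leftarrow}$, and under $f\mapsto HfH'$ for non-singular $H$. These maps preserve $\kappa(f)$ and $n(f)$. Moreover $\kappa(f)\le\bar\kappa$ on $\mathcal F$.*

*(II) Let $f\in\mathcal F$ have $\kappa(f)<\bar\kappa$. Let $b$ be its Wold factor, $a$ a stable left inverse and $K$ a minimal kernel basis. There are a factor $b^\sharp$ of $f$ and a stable rational $\beta$ such that*

$$f_\varepsilon=(b^\sharp+\varepsilon\beta)(b^\sharp+\varepsilon\beta)^*\in\mathcal F$$

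*for all small real $\varepsilon$, and the derivative $\dot f^\sharp$ at $\varepsilon=0$ satisfies $[K\dot f^\sharp a^*]_-\ne0$.*

*Proof.* (I) The statements about $H$ are immediate. Given a realization of any factor, projecting the state onto the past of $F_t$ yields a realization of the Wold factor with the same $(A,C)$. Passing to the Wold factor therefore increases neither the order nor the set of poles.

Take a minimal realization of a factor $b$ of order $k$, scaled so that the state $x_t$ has unit variance. Then $[A,B]$ has orthonormal rows. Complete it by rows $[\bar C,\bar D]$ to an orthogonal matrix, and put

$$\bar u_t=\bar Cx_t+\bar Du_t=\Psi(L)u_t.$$

The function $\Psi$ is unitary on the circle. Its determinant $\pm\det(A'-zI)/\det(I-zA)$ has winding number $k$.

Inverting the orthogonal matrix expresses $x_t$ and $F_t$ through $(x_{t+1},\bar u_t)$, with transition matrix $A'$. Hence $b(z)=\check b(1/z)\Psi(z)$, where $\check b$ is a factor of $f^{\leftarrow}$ realized with $A'$. Now $\check b'b=\check b(z)'\check b(1/z)\Psi$, and $\check b(z)'\check b(1/z)>0$ on the circle. Lemma 1 gives

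$$\kappa(f)+\zeta(b)+\zeta(\check b)=k. \tag{A.1}$$

This proves the claims for $\mathcal S_n$.

A Gaussian process satisfies $\alpha(L)F_t=b(0)u_t$ with $\deg\alpha\le p$ exactly when past and future are conditionally independent given $p$ consecutive values. This property is symmetric in time. The rows $v'\alpha(z)$ with $v'b(0)=0$ provide $r-q$ independent kernel vectors of degree at most $p$. Hence all $\nu_i\le p$ on $\mathcal A_p$.

(II) Any factor has the form $b^\sharp=b\Theta$, where $\Theta=ab^\sharp$ is stable and unitary on the circle. Then

$$K\dot f^\sharp a^*=K\beta\Theta^{-1},$$

whichever left inverse is used. It suffices to give this function a pole in the open disc.

*The set $\mathcal S_n$.* If $n(f)<n$, take $\Theta=\operatorname{diag}(z,1,\dots,1)$. If $n(f)=n$, apply the construction in (I) to $b^{\leftarrow}$. By (A.1) it yields a factor $b^\sharp$ of $f$ with $\zeta(b^\sharp)=n-\kappa(f)>0$.

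In both cases $b^\sharp$ has order at most $n$ and obeys the bound on the poles, and some row $i$ of $\Theta^{-1}$ has a pole $z_0$ in the open disc. Choose a non-zero column $l$ of $K(z_0)$. Let $\beta$ be the constant matrix whose only non-zero entry is a one in position $(l,i)$. Adding $\varepsilon\beta$ changes only $D$, so $f_\varepsilon\in\mathcal S_n$ for small $\varepsilon$. The function $K\beta\Theta^{-1}$ has a pole at $z_0$.

*The set $\mathcal A_p$.* Take $a=b(0)^\dagger\alpha$, which has degree at most $p$. Since $\kappa(f)<(r-q)p$, we may assume that the first row $K_1$ of $K$ has degree below $p$.

For $|z|<1/\rho$ the kernel of $K(z)$ is the image of $b(z)$, on which $a(z)$ is injective. Thus $\binom aK$ is invertible there. Let $E$ be the $(r-q)\times q$ matrix whose only non-zero entry is a one in position $(1,1)$, and put

$$\Theta=\operatorname{diag}(z,1,\dots,1),\qquad \beta=\binom aK^{-1}\binom0E,\qquad b_\varepsilon=b\Theta+\varepsilon\beta.$$

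Then $ab_\varepsilon=\Theta$ and $Kb_\varepsilon=\varepsilon E$.

For $\varepsilon\ne0$, replace the rows $a_1$ and $K_1$ of $\binom aK$ by $K_1/\varepsilon$ and $a_1-zK_1/\varepsilon$, respectively. The resulting polynomial matrix has degree at most $p$, is non-singular at zero, and maps $b_\varepsilon$ to $\binom{I_q}0$. So $b_\varepsilon$ is a Wold factor and $f_\varepsilon\in\mathcal A_p$. Finally, $K\beta\Theta^{-1}=z^{-1}E$. ∎

Let $\mathcal C(h)$ be the block circulant matrix whose Fourier blocks are the values of $h$ at the $T$-th roots of unity.

**Lemma 3.** *For rational $h$ without poles on the circle, the rank of $\mathcal T(h)-\mathcal C(h)$ is bounded in terms of the degree of $h$.*

*Proof.* Block $(s,t)$ of $\mathcal C(h)-\mathcal T(h)$ is $\sum_{k\ne0}h_{s-t+kT}$. Write $h_j=CA^{j-1}B$ for $j\ge1$, with $A$ stable. The sum over $k\ge1$ equals

$$CA^{s-1}\Big(\sum_{k\ge0}A^{kT}\Big)A^{T-t}B,$$

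which defines a matrix of rank at most the dimension of $A$. Negative $k$ are treated alike. ∎

For $f_1\in\mathcal F(M)$ put $g_1=f_1+I_r/N$ and

$$\|h\|_*=\|g_1^{-1/2}hg_1^{-1/2}\|_\infty.$$

For symmetric $R$ with $I/2\le R\le2I$ define

$$J_R(f;x)=\log\det\mathcal T(f+R/N)+x'\mathcal T(f+R/N)^{-1}x.$$

**Lemma 4.** *Let Assumption 3 hold. Let $x^0$ be centered Gaussian with covariance $\mathcal T(f_1+\varphi/N)$, where $0\le\varphi\lesssim I$. Let $x$ be any random vector with $\|x-x^0\|=O_P(T^{-1/2})$. Then*

$$J_R(f;x)-J_R(f_1;x)\ge cT\min(d,d^2)-O_P(1),\qquad d=\|f-f_1\|_*,$$

*simultaneously for all $f\in\mathcal F(2M)$ and all $R$. The bounds are uniform in $f_1$.*

*Proof.* Put $g=f+R/N$ and $g_R=f_1+R/N\asymp g_1$. Note that $d\lesssim N$.

*Step 1: comparison of the symbols.* Let $\Pi$ and $\Pi_1$ be the orthogonal projections onto the kernels of $f(z)$ and $f_1(z)$. They have equal rank. Also $f\asymp I-\Pi$ and $\Pi_1f\Pi_1\le(d/N)\Pi_1$. Therefore

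$$\|\Pi-\Pi_1\|^2=\|(I-\Pi)\Pi_1\|^2\lesssim d/N.$$

Since $I-\Pi_1\le2(I-\Pi)+2\|\Pi-\Pi_1\|^2I$, we obtain

$$g_R\lesssim(1+d)g. \tag{A.2}$$

Let $d'=\|g^{-1/2}(g-g_R)g^{-1/2}\|_\infty$. By (A.2), $d'\lesssim(1+d)d$ and $d'\lesssim1+d$. Hence $d'\lesssim d$. Exchanging $f$ and $f_1$ gives $d'\asymp d$.

We also claim that

$$\|g^{-1}-g_R^{-1}\|_\infty\lesssim\sqrt N\,d. \tag{A.3}$$

A congruence by $R^{-1/2}$ changes only constants, so let $R=I$. Then $X=g^{-1}-g_R^{-1}$ satisfies $\Pi X\Pi_1=N\Pi\Pi_1-N\Pi\Pi_1=0$, so that

$$X=(I-\Pi)X+\Pi X(I-\Pi_1).$$

The first term is $O(\sqrt Nd)$, because

$$\|(I-\Pi)g^{-1/2}\|\lesssim1,\qquad\|g^{1/2}Xg^{1/2}\|\lesssim d,\qquad\|g^{-1/2}\|\le\sqrt N.$$

The second is bounded in the same way, using $\|g_R^{1/2}Xg_R^{1/2}\|\le d'$.

*Step 2: the deterministic term.* Let $\Gamma,\Gamma_R,\Gamma_1$ be the Toeplitz matrices of $g,g_R,g_1$, and put $\mathbf X=\Gamma^{-1}-\Gamma_R^{-1}$. With $\lambda_i$ the eigenvalues of $\Gamma^{-1}\Gamma_R$,

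$$J_R(f;x)-J_R(f_1;x)=\sum_i(\lambda_i-1-\log\lambda_i)+x'\mathbf Xx-\operatorname{tr}(\mathbf X\Gamma_R). \tag{A.4}$$

We have $\det g\asymp N^{q-r}$ on the circle, and the scalar denominators of $f$ and $f_1$ are bounded above and below. By the adjugate formula, $\operatorname{tr}[(g^{-1}(f-f_1))^2]$ is therefore comparable to a non-negative trigonometric polynomial of bounded degree. Its maximum is of order $d^2$, and by Bernstein's inequality it exceeds $cd^2$ on an arc of length $c$.

Consequently $\mathcal C(g)^{-1}\mathcal C(g_R)$ has at least $cT$ eigenvalues at distance at least $cd$ from one. By Lemma 3 and the min-max principle, the same holds for the $\lambda_i$, up to a bounded number. Hence, for large $T$,

$$\sum_i(\lambda_i-1-\log\lambda_i)\ge cT\min(d,d^2).$$

*Step 3: the bias.* The matrix $\mathbf B=\Gamma_1^{1/2}\mathbf X\Gamma_1^{1/2}$ satisfies $\|\mathbf B\|\lesssim d'\lesssim d$. Thus $\|\mathbf X\|\lesssim Nd$. By Lemma 3, $\mathbf X$ differs from $\mathcal C(g^{-1}-g_R^{-1})$ by a matrix of bounded rank. With (A.3), its nuclear norm is $O(T\sqrt Nd+Nd)$. Therefore

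$$|\mathbb E\,x^{0\prime}\mathbf Xx^0-\operatorname{tr}(\mathbf X\Gamma_R)|=N^{-1}|\operatorname{tr}(\mathbf X\,\mathcal T(\varphi-R))|\lesssim\sqrt T\,d.$$

*Step 4: the fluctuation.* The Gaussian vector $\eta=\Gamma_1^{-1/2}x^0$ has a covariance of bounded norm. Hence the sub-exponential norm of $\eta'G\eta-\mathbb E\eta'G\eta$ is $O(\sqrt T\|G\|)$ for every matrix $G$.

Write $\langle h\rangle=\Gamma_1^{-1/2}\mathcal T(h)\Gamma_1^{-1/2}$, so that $\|\langle h\rangle\|\le\|h\|_*$. For $d>0$ and $h=(f-f_1)/d$,

$$\mathbf B/d=-\big(\langle g_R\rangle+d\langle h\rangle\big)^{-1}\langle h\rangle\langle g_R\rangle^{-1}.$$

By (A.2) this is Lipschitz in $(d,h,R)$. The Lipschitz constant is bounded for $d\le1$, and polynomial in $N$ in general.

Each $h$ equals $P/|\pi|^2$, where $P$ is a trigonometric polynomial of bounded degree with $\|P\|_*\lesssim1$. The polynomial $\pi$ has bounded degree, satisfies $\pi(0)=1$, and has no zeros in $|z|<1/\rho$. Covering numbers of a ball in its own norm are bounded in terms of the dimension alone.

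The logarithmic covering number of $\{\mathbf B/d\}$ in operator norm, at radius $\epsilon\le1$, is therefore $O(\log(2/\epsilon))$ for $d\le1$ and $O(\log(T/\epsilon))$ overall. Chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives, uniformly,

$$|\eta'\mathbf B\eta-\mathbb E\eta'\mathbf B\eta|\le O_P(\sqrt T)\,d\,\{1+\mathbb I(d>1)\log T\}.$$

*Step 5: conclusion.* We have $\|\Gamma_1^{-1/2}(x-x^0)\|=O_P(1)$ and $\|\eta\|=O_P(\sqrt T)$. Replacing $x^0$ by $x$ thus changes the quadratic form by $O_P(\sqrt T)d$.

Insert these bounds in (A.4). For $d\le1$, complete the square. For $d>1$, the term $cTd$ dominates with probability tending to one. ∎

**Lemma 5.** *Let Assumptions 1–3 hold, except that the factors have a density $f_1\in\mathcal F$ which may depend on $T$ and converges to $f_\circ$. Let $\hat\theta$ in (3) satisfy $Q(\hat\theta)\le Q(\Lambda_\circ,\Sigma_\circ,f_1)+T$. Put*

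$$\hat H=\hat\Lambda'\hat\Sigma^{-1}\Lambda_\circ/N,\qquad\tilde f=\hat H^{-1}\hat f(\hat H')^{-1},\qquad\hat d=\|\tilde f-f_1\|_*.$$

*Then $\|\hat\Lambda\hat H-\Lambda_\circ\|_F=O_P(1)$, $\hat H'\hat H=I+O_P(T^{-1/2})$, and*

$$Q(\hat\theta)-Q(\hat\Lambda,\hat\Sigma,\hat Hf_1\hat H')\ge cT\min(\hat d,\hat d^2)-O_P(1). \tag{A.5}$$

*The second argument of $Q$ lies in (3) with probability tending to one. The asymptotic bounds do not depend on the sequence $f_1$.*

*Proof.* Put $W=\Lambda'\Sigma^{-1}/N$ and $x=WY$. Decomposing $\Sigma^{-1/2}y_t$ along the column space of $\Sigma^{-1/2}\Lambda$ and its orthogonal complement gives $Q=Q_1+Q_2$, where

$$Q_1=T\log\det\Sigma+\|\Sigma^{-1/2}(I-\Lambda W)Y\|_F^2,$$

$$Q_2=\log\det(I+N\mathcal T(f))+x'\mathcal T(f+I/N)^{-1}x.$$

By Lemma 3, $\mathcal T(f)$ has $qT+O(1)$ eigenvalues in $[1/M,M]$, $(r-q)T+O(1)$ zero eigenvalues, and none above $M$. So $Q_2\ge qT\log N-O(T)$ everywhere. At the true parameter the quadratic form in $Q_2$ has mean $O(T)$, so that $Q_2\le qT\log N+O_P(T)$ there. Hence

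$$Q_1(\hat\theta)\le Q_1(\Lambda_\circ,\Sigma_\circ)+O_P(T).$$

Write $Y=\Lambda_\circ F+\Xi$ and $m_i=T^{-1}\sum_t\xi_{i,t}^2$. For unit vectors $v$ and $w$, the variable $v'\Xi w$ is Gaussian with bounded variance. A net argument gives $\|\Xi\|^2=O_P(T)$. Further, $\sum_i(m_i-\sigma_{\circ i}^2)^2=O_P(1)$, and $FF'\ge cTI$ with probability tending to one.

Expand the square in $Q_1$. The projection removes at most $rM\|\Xi\|^2$ from $\|\Sigma^{-1/2}\Xi\|_F^2$. The signal term has rank at most $r$, so the cross term is bounded by a constant times its Frobenius norm times $\|\Xi\|$. Consequently

$$Q_1(\hat\theta)\ge T\sum_i\Big(\log\hat\sigma_i^2+\frac{m_i}{\hat\sigma_i^2}\Big)+cT\|\Lambda_\circ-\hat\Lambda\hat H\|_F^2-O_P(T),$$

$$Q_1(\Lambda_\circ,\Sigma_\circ)\le T\sum_i\Big(\log\sigma_{\circ i}^2+\frac{m_i}{\sigma_{\circ i}^2}\Big).$$

The difference of the two sums is at least $c\|\hat\Sigma-\Sigma_\circ\|_F^2-O_P(1)\|\hat\Sigma-\Sigma_\circ\|_F$. It follows that $\|\hat\Sigma-\Sigma_\circ\|_F$ and $\|\hat\Lambda\hat H-\Lambda_\circ\|_F$ are $O_P(1)$.

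Since the true loadings are bounded,

$$\hat H'\hat W-W_\circ=N^{-1}\big[(\hat\Lambda\hat H-\Lambda_\circ)'\hat\Sigma^{-1}+\Lambda_\circ'(\hat\Sigma^{-1}-\Sigma_\circ^{-1})\big]$$

has Frobenius norm $O_P(1/N)$. Multiplying by $\Lambda_\circ$ gives $\hat H'\hat H=I+O_P(N^{-1/2})$. With probability tending to one, therefore, $\hat Hf_1\hat H'\in\mathcal F(M)$ and $\tilde f\in\mathcal F(2M)$.

Let $R=(\hat H'\hat H)^{-1}$. Then $\hat H^{-1}\hat W=R\hat H'\hat W=W_\circ+O_P(1/N)$. Hence

$$\tilde x=\hat H^{-1}\hat WY=F+\hat H^{-1}\hat W\Xi$$

differs from $x^0=F+W_\circ\Xi$ by $O_P(T^{-1/2})$ in Frobenius norm. The spectral density of $W_\circ\xi_t$ is $O(1/N)$. The left side of (A.5) equals $J_R(\tilde f;\tilde x)-J_R(f_1;\tilde x)$, so Lemma 4 applies. ∎

## Appendix B. Proof of the Theorems

### B.1. Proof of Theorem 1

Put $\Theta=a_\circ b$. On the circle,

$$\Theta\Theta^*=a_\circ fa_\circ^*=I+O(\delta),\qquad b\Theta^*=fa_\circ^*=b_\circ+O(\delta).$$

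Hence $b=b_\circ\Theta+O(\delta)$. Likewise $b^{\leftarrow}=b_\circ^{\leftarrow}\Theta^{\leftarrow}+O(\delta)$.

(I) We obtain

$$\det\big((b^{\leftarrow})'b\big)=\det\Theta^{\leftarrow}\cdot\det\big((b_\circ^{\leftarrow})'b_\circ\big)\cdot\det\Theta+O(\delta).$$

The product on the right is bounded away from zero on the circle. Rouché's theorem and Lemma 1 give (I).

(II) Fix $U$. Suppose that $\Theta U'$ has no negative real eigenvalue anywhere on the circle. Then $(1-t)\Theta U'+tI$ is non-singular there for $0\le t\le1$, which forces $j(f)=0$.

So if $j(f)>0$, at some point of the circle there is a unit eigenvector $v$ with eigenvalue $-1+O(\delta)$. At that point $(bU'-b_\circ)v=-2b_\circ v+O(\delta)$, which proves (II).

(III) If $j(f)=0$, then $\Theta^{-1}=\Theta^*+O(\delta)$ is analytic in the disc. Taking negative Fourier coefficients gives $\|\Theta-\Theta(0)\|_2=O(\delta)$. Thus $\Theta(0)\Theta(0)'=I+O(\delta)$, and $\|\Theta-U\|_2=O(\delta)$ for an orthogonal $U$. This proves the first claim.

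Next, $K_\circ fa_\circ^*=K_\circ b\Theta^*$ and $K_\circ bU'$ is analytic. Therefore

$$\|[K_\circ fa_\circ^*]_-\|_2\le\|K_\circ b\|_\infty\|\Theta-U\|_2.$$

Since $\|K_\circ b\|_\infty\le2\|K_\circ fa_\circ^*\|_\infty$, (4) follows. ∎

### B.2. Proof of Theorem 2 and Corollary 1

For a QMLE, Lemma 5 gives $\hat d=O_P(T^{-1/2})$. Hence $\|\tilde f-f_1\|_\infty=O_P(T^{-1/2})$. The Wold factor of $\tilde f$ is $\tilde b=\hat H^{-1}\hat b$, and $\hat\Lambda\hat b=\Lambda_\circ\tilde b+O_P(1)$. Since $N^{-1/2}\Sigma_\circ^{-1/2}\Lambda_\circ$ is an isometry,

$$e=\min_U\|\tilde b-b_\circ U\|_\infty+O_P(T^{-1/2}).$$

Theorem 1 and the equivalence of norms on $\mathcal S_{\bar n}$ show that, with probability tending to one,

$$e>s_\circ\iff j(\tilde f)>0. \tag{B.1}$$

This holds along every sequence $f_1\to f_\circ$ in $\mathcal F$.

Taking $f_1=f_\circ$ and using Theorem 1(III) proves (I). If $\kappa_\circ=\bar\kappa$, then $\kappa(\tilde f)\le\kappa_\circ$, and Theorem 1(I) forces $j(\tilde f)=0$. This proves (II).

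For (III), take the curve $f_\varepsilon$ of Lemma 2 through $f_\circ$, and put $\psi=K_\circ\dot f^\sharp a_\circ^*$. Let $\varepsilon=\tau/T$ with $\tau$ fixed, and let $\mathbb P_\tau$ be the law of the data when $f_1=f_\varepsilon$. Then $\|K_\circ g_1K_\circ^*\|_\infty\lesssim\varepsilon^2+1/N$. For large $T$ this gives

$$\|K_\circ(\tilde f-f_\varepsilon)a_\circ^*\|_\infty\lesssim N^{-1/2}\hat d.$$

By Lemma 5 there is a constant $c_1$, independent of $\tau$, such that for large $T$

$$\|K_\circ\tilde fa_\circ^*-\tau\psi/T\|_\infty\le c_1/T$$

with $\mathbb P_\tau$-probability at least $3/4$.

Choose $\tau$ with $\tau\|[\psi]_-\|_2\ge2c_1$. On this event,

$$\|[K_\circ\tilde fa_\circ^*]_-\|_2\ge c_1/T,\qquad\|K_\circ\tilde fa_\circ^*\|_\infty=O(1/T).$$

Since $\tilde f\to f_\circ$ in probability, (4) fails on this event, up to a set of vanishing probability. Thus $j(\tilde f)>0$ there, and (B.1) gives $\mathbb P_\tau(e>s_\circ)\ge1/2$ for large $T$.

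It remains to transfer this to the true law $\mathbb P_0$. Represent the factors as $(b^\sharp+\varepsilon\beta)(L)u_t^\sharp$ with standard Gaussian white noise $u_t^\sharp$. Given $u^\sharp$, the two laws differ by the mean shift $\varepsilon\Lambda_\circ\beta(L)u_t^\sharp$, and their common covariance is at least $I/M$. The Kullback–Leibler divergence therefore satisfies

$$\mathrm{KL}(\mathbb P_\tau\|\mathbb P_0)\le\tfrac12M\varepsilon^2\sum_{t=1}^T\mathbb E\|\Lambda_\circ\beta(L)u_t^\sharp\|^2\le c_2\tau^2.$$

For any event $\mathcal E$ we have $\mathbb P_\tau(\mathcal E)\log(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}+\log2$. Hence, for large $T$,

$$\mathbb P_0(e>s_\circ)\ge\tfrac14\exp(-2c_2\tau^2).$$

This proves (III). ∎

*Proof of Corollary 1.* Let $p_\circ=\lceil n_\circ/(r-q)\rceil$, and consider the linear map

$$(x_t,u_t,\dots,u_{t+p_\circ-1})\mapsto(F_t,\dots,F_{t+p_\circ-1}).$$

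It is injective if $D=\binom{I_q}0$, $C=\binom0{C_2}$, and $(A,C_2)$ consists of $r-q$ observed shift registers of length at most $p_\circ$. It is therefore injective outside a proper algebraic set. Generically, also, $(A,B)$ is reachable and $[C,D]$ has rank $r$, so that $\mathbb EF_tF_t'>0$.

For such a system, $u_t$ and $x_{t+1}$ are linear functions of $F_{t-p_\circ+1},\dots,F_t$. Hence the system is a Wold factor and $f_\circ\in\mathcal A_{p_\circ}$. For $m\ge p_\circ$, any $m$ consecutive observations span a space of dimension $n_\circ+mq$, so $\kappa_\circ=n_\circ$.

If $p\ge p_\circ$, then $\kappa_\circ<(r-q)p$ and Theorem 2(III) applies.

If $p<p_\circ$, every fitted density has $\kappa(\hat f)<\kappa_\circ$. Suppose that $e$ is smaller than a sufficiently small constant. With $H=W_\circ\hat\Lambda$, the density $H\hat fH'$ is then close to $f_\circ$. Since $\mathbb EF_tF_t'>0$, the matrix $H$ is non-singular. Theorem 1(I) gives $\kappa(\hat f)\ge\kappa_\circ$, a contradiction. ∎

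### B.3. Proof of Theorem 3

(I) Densities are described by finitely many real coefficients. All sets of parameters and data below are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use four consequences (van den Dries, 1998):

- Definable selections exist.
- A definable set splits into finitely many $C^1$ manifolds, on each of which a given definable injection is an immersion.
- Definable maps do not increase dimension.
- The dimension of a set is at most that of its base plus that of its largest fibre.

In this proof $O(1)$ depends only on $r$ and $\bar n$.

*Step 1: first order conditions.* At a regular point the bounds on the spectrum are slack. Any small change of $\Lambda$, admissible change of $\Sigma$, or change of $f$ within $\mathcal F$ can therefore be renormalized into (3) without altering $\Gamma_\theta$. We may thus drop the normalization of $\Lambda$.

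Put

$$v=\operatorname{vec}V=\Gamma_\theta^{-1}y,\qquad Z=\Lambda'V,\qquad G=\mathcal T(f)Z,$$

so that $Y=\Lambda G+\Sigma V$. Along every two-sided differentiable curve through a local minimizer,

$$v'\dot\Gamma v=\operatorname{tr}(\Gamma_\theta^{-1}\dot\Gamma). \tag{B.2}$$

Varying $\Lambda$ gives

$$VG'=\Sigma^{-1}\Lambda\sum_{t=1}^TP_t, \tag{B.3}$$

where the $P_t$ are the diagonal blocks of the conditional covariance of the factors given $Y$ under $\theta$. That covariance depends only on $\theta$ and has the same kernel as $\mathcal T(f)$. Thus $P_t>0$, and $G$ has rank $r$.

If $\sigma_i^2$ is interior to $[1/M,M]$, varying it fixes the length of row $V_i$ as a function of $\theta$.

*Step 2: degenerate solutions are negligible.* Fix the set of interior variances, of size $N_0$. Fix also $r$ rows on which $\Lambda$ is non-singular. There are finitely many such choices.

The pair $(\theta,Z)$ has dimension at most $Nr+N_0+rT+O(1)$, and it determines $G$. By (B.3), each of the other $N-r$ rows of $V$ lies in an affine space of dimension $T-r$. At least $N_0-r$ of them also lie on a sphere. The chosen $r$ rows are then determined by $Z=\Lambda'V$. The solutions $(\theta,V)$ thus have dimension at most

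$$Nr+N_0+rT+(N-r)(T-r)-N_0+O(1)=NT+O(1).$$

Each of the following two events lowers this bound by $T-O(1)$.

(a) *Some row $V_i$ lies in the row space of $G$.* By regularity, the $r$ rows can be chosen to exclude $i$. Then (B.3) determines $V_i$.

(b) *$\mathcal T(h)Z=0$ for a non-zero rational row $h$ without poles on the circle.* Here the degree of $h$ is subject to a fixed bound, large enough to cover the rows of all derivatives $\dot f$ in Step 3. Such $h$ form a family of dimension $O(1)$. Each vanishes at only $O(1)$ roots of unity, so $\mathcal T(h)$ has rank $T-O(1)$ by Lemma 3. This confines $Z$ to dimension $rT-T+O(1)$.

For $T\ge T_\circ$, the data for which (a) or (b) occurs therefore form a null set. We also discard the null set on which some $2r+1$ rows of $Y$ are dependent.

*Step 3: one equation too many.* Renormalize so that the chosen $r$ rows of $\Lambda$ equal $I_r$. Select a realization for each density. Split the parameters with $\kappa(f)<\bar\kappa$ into finitely many manifolds $\mathcal M$. On each of them, $\kappa$ and the variances at their bounds are fixed, and the map from realizations to $(\gamma(0),\dots,\gamma(2\bar n))$ is an immersion.

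Along a curve $f_s$ in $\mathcal M$ through $f$, Theorem 1(I) with base point $f$ gives $j(f_s)=0$ for small $s$. Then (4) gives $\|[Kf_sa^*]_-\|_2=O(s^2)$. Every tangent direction thus has $[K\dot fa^*]_-=0$.

The direction $\dot f^\sharp$ of Lemma 2 is therefore not tangent to $\mathcal M$, although (B.2) holds for it. So (B.2) holds on a space of directions $(\dot\Lambda,\dot\Sigma,\dot f)$ of dimension $\dim\mathcal M+1$.

We claim that these equations have independent gradients in $v$. Suppose that $\dot\Gamma v=0$, that is,

$$\dot\Sigma V+\dot\Lambda G+\Lambda E=0,\qquad E=\mathcal T(f)(\dot\Lambda'V)+\mathcal T(\dot f)Z. \tag{B.4}$$

Substituting $V=\Sigma^{-1}(Y-\Lambda G)$ shows that $\dot\Sigma\Sigma^{-1}Y$ has rank at most $2r$. Hence $\dot\Sigma$ has at most $2r$ non-zero entries.

Multiply (B.4) on the right by the projection $\Pi$ onto the orthogonal complement of the row space of $G$. By regularity, the rows in which $\dot\Sigma$ vanishes give $E\Pi=0$. So $\dot\Sigma V\Pi=0$, and $\dot\Sigma=0$ because (a) is excluded.

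On the $r$ normalized rows $\dot\Lambda$ vanishes, so (B.4) gives $E=0$. Then $\dot\Lambda G=0$, and hence $\dot\Lambda=0$. Finally $\mathcal T(\dot f)Z=0$, and $\dot f=0$ because (b) is excluded. This proves the claim.

For each $\theta\in\mathcal M$, the remaining solutions $v$ thus have dimension at most $NT-\dim\mathcal M-1$. The corresponding data $y=\Gamma_\theta v$, as $\theta$ ranges over $\mathcal M$, have dimension at most $NT-1$. This proves (I).

(II) Deleting $2r$ rows from $\Lambda_\circ$ leaves a smallest singular value of order $\sqrt N$. By Lemma 5 and $\tilde f\to f_\circ$, the minimizer is therefore regular with probability tending to one. The data have a density, so (I) and Theorem 1(I) give

$$j(\tilde f)+j^{\leftarrow}(\tilde f)=n-\kappa_\circ$$

with probability tending to one. At least one of the two summands is then positive, and exactly one is if $n-\kappa_\circ=1$. Apply (B.1) in both directions of time. ∎

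### B.4. Proof of Theorem 4

The penalty is $o(T)$, so Lemma 5 applies with $f_1=f_\circ$. The density $\hat Hf_\circ\hat H'$ has the same integers as $f_\circ$. Comparing the penalized criterion at $\hat\theta$ and at $(\hat\Lambda,\hat\Sigma,\hat Hf_\circ\hat H')$ yields

$$cT\min(\hat d,\hat d^2)+C_T\{\kappa(\hat f)-\kappa_\circ\}\le O_P(1). \tag{B.5}$$

Since $C_T/T\to0$, we obtain $\hat d\to0$ in probability. Theorem 1(I) then gives $\kappa(\hat f)\ge\kappa_\circ$ with probability tending to one. Since $C_T\to\infty$, (B.5) forces equality and $\hat d=O_P(T^{-1/2})$. Hence $j(\tilde f)=0$, and $e=O_P(T^{-1/2})$ follows as in B.2.

For the second penalty, (B.5) holds with $\kappa+n$ in place of $\kappa$. As the rank of a Hankel matrix of covariances, $n(f)$ is lower semicontinuous. With probability tending to one, each of the two integers is thus at least its true value, while their sum does not exceed the true sum. Both are therefore correct, and the rate follows as before. ∎
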